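# Stable Difference-Seeking: Wasserstein Space Is a Lipschitz Retract of the Signed Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

The difference-seeking generative adversarial network (DSGAN) aims to sample from a difference of two distributions. This difference is usually a signed measure, so the generator has to repair it. We ask whether a repair can leave every genuine distribution unchanged and be Lipschitz in the Wasserstein distance. The DSGAN optimum is not even continuous. We construct a repair with Lipschitz constant $O(\sqrt N)$ on $\ell_p^N$ for $p\ge2$, and $O(N)$ for any norm on $\mathbb R^N$. The output can be confined to any prescribed closed set, and in this generality $\sqrt N$ is optimal on $\ell_\infty^N$. Thus the 1-Wasserstein space over any closed subset of $\mathbb R^N$ is a Lipschitz retract of the Lipschitz-free space over $\mathbb R^N$. On a domain of diameter $\Delta$, we can also keep every sample within distance $\rho$ of the positive part of the difference, with Lipschitz constant $O(N+\log\log(\Delta/\rho))$.

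## 1 Introduction

Unseen data can be specified by subtraction. Given the distribution $p_d$ of the seen data, a designed distribution $p_{\bar d}$, and $\alpha\in(0,1)$, the DSGAN of Sung et al. (2020) seeks a distribution $p_t$ with

$$(1-\alpha)p_t+\alpha p_d=p_{\bar d}.\tag{1}$$

The formal solution is the signed measure

$$s=\frac{p_{\bar d}-\alpha p_d}{1-\alpha}.\tag{2}$$

Their Theorem 1 guarantees unseen samples when $\alpha p_d\ge p_{\bar d}$ on $\mathrm{Supp}(p_d)$. Apart from the case of equality, $s$ then has a negative part and (1) has no solution. The generator must therefore turn a signed measure into a distribution.

In this paper, we ask whether this can be done stably: *if the data move a little, can we ensure that the generated samples move proportionally little?* We measure movement by the Wasserstein distance, which also underlies the loss in the DSGAN experiments. The difficulty is that positive and negative mass may cancel at every spatial scale, and each scale adds its own sensitivity.

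We obtain three results.

1. An explicit generator solves (1) whenever possible and is Lipschitz on all inputs. Its constant depends only on the dimension (Theorem 1).
2. When the output must lie in a prescribed closed set, its $\sqrt N$ dependence is optimal for the maximum norm (Theorem 2).
3. A variant also gives the DSGAN support guarantee, up to any resolution, at a doubly logarithmic cost (Theorem 3).

## 2 Proposed Method

### 2.1 Formulation

Fix a norm $\|\cdot\|$ on $\mathbb R^N$. Let $\mathcal M$ be the set of finite signed Borel measures $s=s^+-s^-$ with total mass one and $\int\|x\|\,d|s|<\infty$. For a difference $\sigma$ of two such measures, put

$$\|\sigma\|_W=\sup\Big\{\int f\,d\sigma:\ f\text{ is 1-Lipschitz}\Big\}.$$

For distributions, $W(\mu,\nu)=\|\mu-\nu\|_W$ is the 1-Wasserstein distance. The Wasserstein DSGAN objective is

$$W\big(p_{\bar d},(1-\alpha)p_g+\alpha p_d\big)=(1-\alpha)\|s-p_g\|_W.\tag{3}$$

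Let $U\subseteq\mathbb R^N$ be a nonempty closed set of allowed outputs, such as the whole space, a pixel grid, or a region known to be unseen. Let $\mathcal P(U)$ be the distributions in $\mathcal M$ supported in $U$.

A rule $(p_{\bar d},p_d)\mapsto p_g\in\mathcal P(U)$ is **exact** if $p_g=s$ whenever $s\in\mathcal P(U)$. It is **$L$-stable** if any two inputs satisfy

$$(1-\alpha)W(p_g,p_g')\le L\big(W(p_{\bar d},p_{\bar d}')+\alpha W(p_d,p_d')\big).\tag{4}$$

A *retraction* onto $\mathcal P(U)$ is a map $R$ into $\mathcal P(U)$ that fixes each element of $\mathcal P(U)$. An $L$-Lipschitz retraction gives the exact, $L$-stable rule $p_g=R(s)$, for every $\alpha$.

### 2.2 Case Study on Instability

Take $U=\mathbb R$, $\alpha=\frac12$, $p_{\bar d}=\frac12(\delta_{-1}+\delta_1)$ and $p_d=\delta_t$. Then $s=\delta_{-1}+\delta_1-\delta_t$.

**Clipping and the original loss.** Normalizing $s^+$ gives $p_{\bar d}$ for $t\ne\pm1$, but $\delta_{-1}$ for $t=1$. The Jensen–Shannon optimum makes the same jump. Indeed, for $t\neq\pm1$ that loss is a decreasing, strictly convex, symmetric function of the masses that $p_g$ puts at $\pm1$.

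**The Wasserstein loss.** For $0<t<1$, let $f(x)=-\min(|x+1|,|x-1|+t)$. Then

$$\|s-p_g\|_W\ge 1-t-\int f\,dp_g .$$

Since $f<0$ except at $-1$, and $\|s-\delta_{-1}\|_W=1-t$, the unique minimizer of (3) is $\delta_{-1}$. By symmetry it is $\delta_1$ for $-1<t<0$. No choice of minimizers is continuous at $t=0$.

### 2.3 Designing the Generator

Suppose first that $U$ and the support of $s$ lie in a compact convex set $X$ of diameter at most one. Fix an integer $m\ge0$ and an even Lipschitz probability density $A$ supported in the unit ball. Let $r_k=4^{-k}$, let $\pi:\mathbb R^N\to U$ be a Borel nearest-point map, and let $\chi_k$ be the indicator of $\{y:\mathrm{dist}(y,U)\le r_k\}$.

**Step 1 (noise).** Take independent $Z_{j,i}$ with density $A$. Let $A_k$ be the density of $\frac{r_k}2Z_{k,1}$, and $P_k$ the density of

$$\sum_{j\ge k}\frac{r_j}{2}\sum_{i=1}^{2^{j-k}}Z_{j,i}.$$

Define $Q_k=P_{k+1}*A_k$, so that

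$$P_k=P_{k+1}*Q_k .\tag{5}$$

Both $P_k$ and $Q_k$ are even, $C^1$, and supported in the ball of radius $r_k$.

**Step 2 (cancellation).** Define

$$u_k=s*P_k,\qquad a_k=Q_k*u_{k+1}^+,\qquad \theta_k=u_k^+/a_k,$$

with $0/0=0$. By (5), $u_k^+\le a_k$. Thus $\theta_k\in[0,1]$ is the fraction of positive mass that survives cancellation at level $k$.

**Step 3 (weights).** Start with the constant $\psi_0=1/\int u_0^+$, and set

$$\gamma_k=\begin{cases}\chi_k,&k<m,\\ \chi_k\psi_k,&k\ge m,\end{cases}\qquad
\varphi_k=\gamma_k\psi_k,\qquad w_k=\theta_k\varphi_k,\qquad \psi_{k+1}=Q_k*w_k .\tag{6}$$

All these functions take values in $[0,1]$.

**Step 4 (sampling).** Draw $Y_0$ with density $u_0^+\psi_0$. At level $k$, stop with probability $1-\gamma_k(Y_k)$ and output $\pi(Y_k)$. Otherwise, draw $Y_{k+1}$ with density

$$z\mapsto Q_k(Y_k-z)\,u_{k+1}^+(z)/a_k(Y_k).$$

If the chain never stops, output $\lim_kY_k$. This limit exists and lies in $U$, because then $\|Y_{k+1}-Y_k\|\le r_k$ and $\mathrm{dist}(Y_k,U)\le r_k$ for all $k$. Let $R(s)$ be the law of the output.

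The essential feature is the square $\varphi_k=\chi_k\psi_k^2$ for $k\ge m$. Once cancellation begins near a point, squaring drives the weights there to zero, and finer scales stop contributing to the sensitivity. For $s\in\mathcal P(U)$, the relevant weights equal one and squaring has no effect.

## 3 Theoretical Results

Throughout, $C$ denotes a universal constant.

**Theorem 1.** *For every nonempty closed $U\subseteq\mathbb R^N$, there is a retraction $R:\mathcal M\to\mathcal P(U)$ with*

$$W(R(s),R(s'))\le L\|s-s'\|_W\qquad(s,s'\in\mathcal M).$$

*One can take $L=CN$ for any norm, and $L=C\sqrt N$ for the $\ell_p$ norms with $2\le p\le\infty$.*

*Proof.* This is shown in Appendix C, using Appendices A and B. □

The completion of $\mathcal M$, with origin $\delta_0$, is the Lipschitz-free space over $\mathbb R^N$. Since $\mathcal P(U)$ is complete, $R$ extends to that Banach space.

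**Theorem 2.** *For $N\ge2$, there is a closed $U\subset\ell_\infty^N$ such that, for every $\alpha$, every exact $L$-stable rule has $L\ge\sqrt{N/8}$.*

*Proof.* Appendix D reduces this to a classical bound on linear projections. □

The next result makes the samples unseen without knowing the unseen region in advance.

**Theorem 3.** *Let $U$ be compact with diameter $\Delta>0$, and let $0<\rho\le\Delta/16$. There is a retraction $R$ from $\{s\in\mathcal M:\mathrm{Supp}(s)\subseteq U\}$ onto $\mathcal P(U)$ with Lipschitz constant*

$$L\le C\big(N+\log\log(\Delta/\rho)\big)$$

*such that each $R(s)$ is obtained from a distribution $\nu\le s^+$ by moving every sample a distance at most $\rho$. For the $\ell_p$ norms with $p\ge2$, one may instead take $L\le C\sqrt{N\log(\Delta/\rho)}$.*

*Proof.* This is shown in Appendix E. □

If $\alpha p_d\ge p_{\bar d}$ on $\mathrm{Supp}(p_d)$, then $\nu$ gives full mass to $\mathrm{Supp}(p_{\bar d})\setminus\mathrm{Supp}(p_d)$. If $U$ is finite and $\rho$ is below its minimum spacing, no sample moves, so $R(s)\le s^+$ exactly. On a $K\times K$ grid, for example, this costs only $L=O(\log\log K)$.

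## 4 Applications

Let $R$ and $L$ be as in Theorem 1.

### 4.1 Novelty Detection and Semi-Supervised Learning

Sung et al. (2020) obtain $p_{\bar d}$ by adding Gaussian noise to a sample of $p_d$, or by taking a convex combination with an independent labeled sample. Keep the noise or labeled distribution fixed. Coupling the samples gives $W(p_{\bar d},p'_{\bar d})\le W(p_d,p_d')$ in both cases. Hence the boundary and complement generators $p_g=R(s)$ satisfy

$$W(p_g,p_g')\le L\,\frac{1+\alpha}{1-\alpha}\,W(p_d,p_d').$$

They also minimize (3) over $\mathcal P(U)$ up to a factor $1+L$. Indeed, every $g\in\mathcal P(U)$ satisfies

$$\|s-R(s)\|_W\le\|s-g\|_W+W(R(g),R(s))\le(1+L)\|s-g\|_W .$$

### 4.2 Learning from Samples

Let $\hat s$ be (2) computed from $n$ samples of each distribution. For boundedly supported distributions and $N\ge3$, the expected Wasserstein error of an empirical measure is $O(n^{-1/N})$ (Fournier & Guillin, 2015). By (4),

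$$\mathbb E\,W(R(\hat s),R(s))=O\big(Ln^{-1/N}/(1-\alpha)\big),$$

with a constant depending on the norm and the supports. This holds whether or not (1) is solvable, and needs no density or margin assumption.

## 5 Related Works about Repairing Signed Measures

Tolstikhin et al. (2017) showed that the best component to add to a mixture under an $f$-divergence is a clipped difference of densities. Clipping is discontinuous in $W$, as in Sec. 2.2. On an interval, $\|\cdot\|_W$ is the $L^1$ norm of the distribution function, so truncation and monotone rearrangement give a 1-Lipschitz repair (cf. Chernozhukov et al., 2009). That method is specific to one dimension.

He et al. (2023) repair noisy signed counts by a nearest-point program or by enforcing consistency down a tree. Their repair guarantees concern accuracy rather than Lipschitz dependence. Our sampler shares their coarse-to-fine order, and it reverses a noising chain as diffusion models do (Sohl-Dickstein et al., 2015). Embedding into trees or $L^1$ would lose too much for our bounds: $W$ on a $K\times K$ grid has $L^1$ distortion $\Omega(\sqrt{\log K})$ (Naor & Schechtman, 2007).

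The closest results concern Lipschitz extension into Banach spaces. Its cost is $O(N)$ for any norm (Johnson et al., 1986), $O(\sqrt N)$ for $\ell_2^N$ (Lee & Naor, 2005), and $O(\sqrt N)$ for $\ell_p^N$ with $p>2$ (Naor, 2021). These constructions amount to Lipschitz maps from *points* of $\mathbb R^N$ to $\mathcal P(U)$, called random projections by Ambrosio & Puglisi (2016). They are the case of Theorem 1 in which $s$ is a Dirac mass. Extending them linearly to signed inputs leaves negative mass in the output. Theorem 1 removes that mass with constants of the same order.

Wasserstein space is known to be a closed convex subset of the Lipschitz-free space (see Aliaga et al., 2023). We know of no earlier Lipschitz retraction onto it, even over the unit square.

## 6 Conclusions

Differences of distributions can be repaired exactly and with Lipschitz stability, although the DSGAN optimum is discontinuous. Our construction uses $N$-dimensional convolutions, and we make no claim of computational efficiency. The lower bound concerns the maximum norm and a worst-case $U$; it does not settle the Euclidean case or the case $U=\mathbb R^N$. We also leave open whether the $\log\log$ term in Theorem 3 is necessary.

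# Appendix

## A Choice of the Noise

For an integer $q\ge2$ and $Z$ with density $A$, define

$$J_q=\sup_{\|v\|\le1}\big(\mathbb E\,|\partial_v\log A(Z)|^q\big)^{1/q}.$$

Write $P_k=A_k*\mu$ with $\mu$ a distribution, so that $|\partial_vP_k|\le|\partial_vA_k|*\mu$. For measurable $0\le e\le1$, Hölder's inequality gives

$$\int e(y)\,|\partial_vP_k(y-\xi)|\,dy\le\frac{2J_q\|v\|}{r_k}\,\big(P_k*e(\xi)\big)^{1-1/q}.\tag{7}$$

**Proposition 1.** *For any norm and any $q$, one can choose $A$ with $J_q\le2(N+q)$. For $\ell_p^N$ with $p\ge2$, one can choose $A$ with $J_2\le\sqrt{10N}$.*

*Proof.* Take $A\propto(1-\|x\|)_+^M$ with $M=N+q$. For $\|v\|\le1$ we have $|\partial_v\log A|\le M/(1-\|x\|)$ almost everywhere in the ball. Since $\|Z\|$ has the $\mathrm{Beta}(N,M+1)$ law,

$$\mathbb E(1-\|Z\|)^{-q}=\prod_{i=0}^{q-1}\frac{N+M-i}{M-i}\le2^q .$$

This proves the first claim.

For the second, we use a product density, in the spirit of Kindler et al. (2008). The density $\frac{15}{16}(1-t^2)^2$ on $[-1,1]$ has a logarithmic derivative with mean $0$ and variance $10$. Take $N$ independent copies and scale by $N^{-1/p}$, which puts the support in the unit ball. Then

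$$\mathbb E|\partial_v\log A(Z)|^2=10N^{2/p}\|v\|_2^2\le10N\|v\|_p^2.\qquad\square$$

## B Stability of the Truncated Generator

Work in the setting of Sec. 2.3. Force the chain to stop at level $n$ by setting $\gamma_n=0$, so that $w_n=0$. Call the output law $R_n(s)$.

By induction, $Y_k$ has density $u_k^+\psi_k$ on the event that level $k$ is reached. Since $a_kw_k=u_k^+\varphi_k$,

$$R_n(s)=\sum_{k=0}^n\pi_\#\big[(u_k^+\psi_k-a_kw_k)\,dy\big].\tag{8}$$

Define the weight lost at level $k$ by $e_k=\psi_k-w_k\in[0,1]$. We first show that these losses are summable in a strong sense. We then show that they control the derivative of $R_n$.

**Proposition 2.** *Run (6) with arbitrary measurable $\theta_k\in[0,1]$, and with $w_n=0$. For every $\xi\in\mathbb R^N$ and $q\ge2$,*

$$\sum_{k=0}^n\big(P_k*e_k(\xi)\big)^{1-1/q}\le m^{1/q}+15 .$$

*Proof.* Put $c_k=P_k*\psi_k(\xi)\in[0,1]$. By (5), $P_k*w_k(\xi)=c_{k+1}$, so

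$$P_k*e_k(\xi)=c_k-c_{k+1}\ge0 .$$

These differences sum to at most one. By Hölder's inequality, the indices $k<m$ contribute at most $m^{1/q}$.

Now let $m\le k\le n$. We can write $\psi_k=P_k*h$ with $0\le h\le1$: take $h=A_{k-1}*w_{k-1}$ if $k\ge1$, and $h=\psi_0$ if $k=0$. Let $Y,Y'$ be independent with density $P_k$, and put $H=h(\xi+Y+Y')$. Then $\mathbb EH=c_k$ and $\mathbb E[H\mid Y]=\psi_k(\xi+Y)$.

Centered functions of $Y$ are orthogonal to centered functions of $Y'$. Bessel's inequality therefore gives

$$2\,\mathrm{Var}\,\psi_k(\xi+Y)\le\mathrm{Var}\,H\le c_k(1-c_k).$$

(The first inequality is the two-summand case of Dembo et al., 2001.) Because $w_k\le\psi_k^2$,

$$c_{k+1}\le\mathbb E\,\psi_k(\xi+Y)^2\le c_k^2+\tfrac12c_k(1-c_k)=\tfrac12c_k(1+c_k).\tag{9}$$

Each remaining term of the sum is at most $\sqrt{c_k-c_{k+1}}$. Since $c_k$ is nonincreasing, the indices split into two consecutive ranges.

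- If $c_k>\frac12$, then (9) gives $1-c_{k+1}\ge\frac54(1-c_k)$. Bound each term by $\sqrt{1-c_{k+1}}\le1$ and sum backwards. The total is at most $(1-\sqrt{4/5})^{-1}<9.5$.
- If $c_k\le\frac12$, then (9) gives $c_{k+1}\le\frac34c_k$. Bound each term by $\sqrt{c_k}$. The total is at most $\sqrt{1/2}\,(1-\sqrt{3/4})^{-1}<5.5$. □

**Proposition 3.** *On the measures in $\mathcal M$ supported in $X$, every $R_n$ is Lipschitz with constant*

$$L=132\,J_q\,(m^{1/q}+15).\tag{10}$$

*Proof.* Replace $\theta_k$ by $u_k^+/(a_k+\varepsilon)$ with $\varepsilon>0$, keeping (6) and (8) as definitions. By dominated convergence, it suffices to prove the bound uniformly in $\varepsilon$.

Fix a 1-Lipschitz $f$, and let $F=f\circ\pi$ and $\Phi(s)=\int f\,dR_n(s)$. Rearranging (8) gives

$$\Phi(s)=\int u_0^+\psi_0F+\sum_{k<n}\iint w_k(y)\,Q_k(y-z)\,u_{k+1}^+(z)\,\big(F(z)-F(y)\big)\,dy\,dz .\tag{11}$$

**Reduction to two points.** Let $\sigma$ be a signed measure on $X$ of mass zero. A dot denotes formal differentiation in the direction $\sigma$, with $\dot u_k=\sigma*P_k$ and with $\mathbf 1_{u_k>0}\,\dot u_k$ as the derivative of $u_k^+$. Differentiating (11) defines a linear functional $\Lambda_s(\sigma)$, continuous with respect to $\max_{k\le n}\|\sigma*P_k\|_\infty$. It satisfies

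$$\Phi(s+\sigma)-\Phi(s)=\int_0^1\Lambda_{s+t\sigma}(\sigma)\,dt .\tag{12}$$

Indeed, along this path each $u_k^+(y)$ is absolutely continuous in $t$ with the stated derivative. All denominators are at least $\min(1,\varepsilon)$, all derivatives are bounded, and all integrals are over bounded sets. The product and quotient rules and Fubini's theorem then give (12).

We will prove that, for every $s$,

$$|\Lambda_s(\delta_x-\delta_{x'})|\le L\|x-x'\|\qquad(x,x'\in X,\ \|x-x'\|\le r_n).\tag{13}$$

This suffices. Fix $x_0\in X$. Subdividing segments shows that $g(x)=\Lambda_s(\delta_x-\delta_{x_0})$ is $L$-Lipschitz on $X$. We have $\Lambda_s(\sigma)=\int g\,d\sigma$ for finitely supported $\sigma$, and then for all $\sigma$ by uniform continuity of the $P_k$. Since $g$ extends to an $L$-Lipschitz function on $\mathbb R^N$, we get $|\Lambda_s(\sigma)|\le L\|\sigma\|_W$. Now apply (12) and take the supremum over $f$.

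So let $\sigma=\delta_x-\delta_{x'}$ as in (13). Adding a constant to $f$ does not change $\Lambda_s$, so assume $f(x)=0$. Then $|F|\le1$. Define

$$E_k=\int e_k|\dot u_k|,\qquad S=\sum_{k=0}^nr_kE_k .$$

The definitions give the pointwise bounds

$$\psi_k\mathbf 1_{u_k\le0}\le e_k,\qquad \varphi_k(1-\theta_k)\le e_k.\tag{14}$$

**Variation of the weights.** Let $V_k=\int a_k|\dot w_k|$ for $0\le k<n$, and $V_{-1}=|\dot\psi_0|\int u_0^+$. Since $\int\dot u_0=0$,

$$V_{-1}=\psi_0\Big|\int\mathbf 1_{u_0\le0}\,\dot u_0\Big|\le E_0 .$$

Put $b_k=Q_k*(\mathbf 1_{u_{k+1}\le0}\,\dot u_{k+1})$. Then $\dot a_k=\dot u_k-b_k$ by (5), and hence

$$(a_k+\varepsilon)\dot\theta_k=\mathbf 1_{u_k>0}(1-\theta_k)\dot u_k+\theta_kb_k .$$

Multiply by $\varphi_k$, take absolute values and integrate. Using $Q_k*w_k=\psi_{k+1}$ and (14), we obtain

$$\int a_k\varphi_k|\dot\theta_k|\le E_k+\int\psi_{k+1}\mathbf 1_{u_{k+1}\le0}|\dot u_{k+1}|\le E_k+E_{k+1}.$$

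Next, $a_k\theta_k\le u_k^+$ and $|\dot\varphi_k|\le2|\dot\psi_k|$. For $k\ge1$ we also have $|\dot\psi_k|\le Q_{k-1}*|\dot w_{k-1}|$. Thus, for all $0\le k<n$,

$$\int a_k\theta_k|\dot\varphi_k|\le2\int u_k^+|\dot\psi_k|\le2V_{k-1}.$$

Together these give $V_k\le E_k+E_{k+1}+2V_{k-1}$. Let $T=\sum_{k=0}^{n-1}r_kV_k$. Since $r_k=4r_{k+1}$,

$$T\le S+4(S-E_0)+2E_0+\tfrac12T,\qquad\text{so}\qquad T\le10S .\tag{15}$$

**Variation of the output.** Both $w_k(y)$ and $\dot w_k(y)$ vanish unless $\mathrm{dist}(y,U)\le r_k$. For such $y$ and $\|z-y\|\le r_k$,

$$|F(z)-F(y)|\le\mathrm{dist}(z,U)+\|z-y\|+\mathrm{dist}(y,U)\le4r_k .$$

Differentiate (11). By (15), the terms containing $\dot\psi_0$ or $\dot w_k$ total at most

$$V_{-1}+4T\le E_0+40S$$

in absolute value. In the other terms, replace $\mathbf 1_{u_k>0}\,\dot u_k$ by $\dot u_k$. By (14), the resulting error is at most

$$E_0+\sum_{k<n}4r_kE_{k+1}=E_0+16(S-E_0).$$

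These two bounds add up to at most $56S$. By (5) and $w_n=0$, what remains is

$$\int\psi_0\dot u_0F+\sum_{k<n}\Big(\int\psi_{k+1}\dot u_{k+1}F-\int w_k\dot u_kF\Big)=\sum_{k=0}^n\int e_k\dot u_kF .\tag{16}$$

Suppose $k\ge1$ and $e_k(y)\dot u_k(y)\ne0$. Then $\|y-x\|\le2r_k$. Also $\psi_k(y)>0$, which forces $\mathrm{dist}(y,U)\le2r_{k-1}=8r_k$. Hence $|F(y)|\le10r_k$, and this bound holds for $k=0$ as well. So (16) is at most $10S$ in absolute value, and

$$|\Lambda_s(\sigma)|\le66S .$$

**Summation over scales.** Put $v=x-x'$ and $\xi_\tau=x'+\tau v$. Then $|\dot u_k(y)|\le\int_0^1|\partial_vP_k(y-\xi_\tau)|\,d\tau$. By (7) and Proposition 2,

$$S\le2J_q\|v\|\int_0^1\sum_{k=0}^n\big(P_k*e_k(\xi_\tau)\big)^{1-1/q}d\tau\le2J_q(m^{1/q}+15)\|v\| .$$

This proves (13). □

## C Proof of Theorem 1

**Compact domains.** Run the samplers for $R_n(s)$ and $R(s)$ with the same randomness, where $n\ge1$. They agree if the chain stops before level $n$. Otherwise, every visited $Y_k$ with $k\ge n$ is within $8r_n$ of $U$ and within $\frac43r_n$ of $Y_n$. Hence $W(R_n(s),R(s))\le18r_n$, and $R$ also has the Lipschitz constant (10).

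Next let $s\in\mathcal P(U)$. Then $a_k=u_k\ge0$, and $\theta_k=\chi_k=1$ on $\{u_k>0\}$. We claim that $\psi_k=1$ almost everywhere on this set. This is clear for $k=0$. If it holds for $k$, then

$$\int u_{k+1}\psi_{k+1}=\int u_kw_k=1,$$

which proves it for $k+1$ because $\psi_{k+1}\le1$. The chain therefore never stops early, and $R_n(s)=\pi_\#(s*P_n)$. This is within $2r_n$ of $s$, so $R(s)=s$.

Both conclusions hold for every $m$. By rescaling, they hold for compact convex $X$ of any diameter, with the same constant. Taking $m=0$ and $q=2$, Proposition 1 gives the values of $L$ in Theorem 1.

**The whole space.** Fix $x_0\in U$. Let $X_j$ be the closed ball of radius $j$ about $x_0$, and let $R^{(j)}$ be the retraction just constructed for $X_j$ and $U\cap X_j$. Choose a countable dense set $\mathcal D\subset\mathcal M$ of finitely supported measures that contains a dense subset of $\mathcal P(U)$.

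For $s\in\mathcal D$ and large $j$,

$$\int\|x-x_0\|\,dR^{(j)}(s)\le L\|s-\delta_{x_0}\|_W .$$

These distributions are therefore tight. Along a diagonal subsequence they converge weakly, for every $s\in\mathcal D$, to some $R(s)\in\mathcal P(U)$. Since $W$ is lower semicontinuous under weak convergence, $R$ is $L$-Lipschitz on $\mathcal D$. It also fixes $\mathcal D\cap\mathcal P(U)$. By completeness of $\mathcal P(U)$, it extends to the required retraction on $\mathcal M$. □

## D Proof of Theorem 2

We use the linearization method of Lindenstrauss (1964) and the Hadamard subspace of Sobczyk (1941). The same obstruction is known to limit Lipschitz extension (see Naor, 2021).

Let $M$ be a power of two with $N/2<M\le N$, and work in the first $M$ coordinates. Let $H$ be the normalized Sylvester–Hadamard matrix. It is symmetric, has entries $\pm M^{-1/2}$, and satisfies $H^2=I$ and $\mathrm{tr}\,H=0$. Thus $U=\ker(H-I)$ has dimension $M/2$.

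Apply the rule to $p_d=\delta_0$ and $p_{\bar d}=(1-\alpha)\delta_x+\alpha\delta_0$, and let $B(x)\in U$ be the mean of its output. By (4) and exactness, $B$ is $L$-Lipschitz and fixes $U$. Convolve $B$ with a smooth density supported in the unit ball. The result $\tilde B:\mathbb R^M\to U$ is smooth and $L$-Lipschitz, and $\|\tilde B(y)-y\|\le L$ on $U$.

Fix a basis $(v_i)$ of $U$, and average the Jacobian of $\tilde B$ over $\{\sum_it_iv_i:0\le t_i\le t\}$. The average has operator norm at most $L$ and range in $U$. By the fundamental theorem of calculus, it sends $v_i$ to $v_i+O(1/t)$. A subsequential limit as $t\to\infty$ is therefore a linear projection $\Pi$ onto $U$, of norm at most $L$ on $\ell_\infty^M$. Since $H\Pi=\Pi$,

$$\frac M2=\mathrm{tr}(H\Pi)\le M^{-1/2}\sum_{i,j}|\Pi_{ij}|\le\sqrt M\,L .$$

Hence $L\ge\sqrt M/2\ge\sqrt{N/8}$. □

## E Proof of Theorem 3

Rescale so that $\Delta=1$, and let $X$ be the convex hull of $U$. Use the generator of Sec. 2.3 with $m=\lceil\log_4(5/\rho)\rceil$. By Appendix C, it is a retraction with the constant (10).

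For a general norm, take $q=2+\lceil\log m\rceil$ and the first density of Proposition 1. Then $m^{1/q}<3$, so $L\le C(N+\log\log(1/\rho))$. For $\ell_p^N$ with $p\ge2$, the second density and $q=2$ give $L\le C\sqrt{N\log(1/\rho)}$.

It remains to locate the samples. Since $s$ is supported in $U$, we have $\chi_k=1$ wherever $u_k>0$. By (6), the chain reaches level $m$ almost surely. The density of $Y_m$ satisfies $u_m^+\psi_m\le s^+*P_m$, so it equals $h\cdot(s^+*P_m)$ for some measurable $0\le h\le1$. Therefore

$$h(y)\,P_m(y-x)\,s^+(dx)\,dy$$

couples the distribution $\nu=(P_m*h)\,s^+\le s^+$ with the law of $Y_m$, and $\|x-Y_m\|\le r_m$ under this coupling.

Every later position of the chain is within $r_m+\sum_{k\ge m}r_k=\frac73r_m$ of $x$. Since $x\in U$, applying $\pi$ at most doubles this distance. The output is thus within $\frac{14}3r_m\le\rho$ of $x$. □
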